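\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Self-Stabilization without a Restoring Force:\\ Mirror Descent on Networks with Bounded Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard explanation of the edge of stability is a local restoring force: oscillations lower the sharpness through the third derivative of the loss. Wang and Garg found that for mirror descent this force can have the wrong sign, although mirror sharpness stays near $2/\eta$ in their experiments. They asked whether mirror descent self-stabilizes on neural network losses. We prove that it does when the last hidden layer is bounded, by a mechanism that does not involve this sign. For two-layer tanh networks with squared loss, any data, any initialization and a tiny label noise, the long-run fraction of steps with mirror sharpness in $[(2+\delta)/\eta,\Lambda/\eta]$ is $\widetilde O(\eta(\delta^{-3}+\Lambda))$. We also treat arbitrary depth. The results cover strongly convex self-concordant potentials, and they need no eigengap, no large width and no proximity to a minimizer. They appear to be new even for gradient descent. Conversely, the restoring force does fail on neural networks. We construct a tanh network on which hypentropy mirror descent starts arbitrarily close to the edge, exceeds it by any prescribed factor, and still reaches zero loss.
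\end{abstract}

\section{Introduction}

A gradient method with step size $\eta$ diverges on a quadratic whose curvature is larger than $2/\eta$. On neural networks, the largest Hessian eigenvalue, or \emph{sharpness}, typically rises to this value and then stops rising, while training goes on \cite{CKLKT21}. This is the \emph{edge of stability} (EoS). It poses two questions: why the sharpness rises, and why it stops. This paper concerns the second.

For gradient descent, the accepted answer is \emph{self-stabilization} \cite{DNL23}. Above the threshold, the iterates oscillate along the top eigenvector. On average, the oscillation moves them down the gradient of the sharpness. The strength $\beta$ of this feedback is the squared norm of that gradient, so it is never negative.

Wang and Garg \cite{WG26} tested this answer on mirror descent. They identified the right notion of curvature, the \emph{mirror sharpness} $S^\Phi$, and observed that it also settles near $2/\eta$. However, they showed that the analogous coefficient $\beta^\Phi$ can be negative, and they gave a cubic loss on which the iterates diverge numerically. They asked whether mirror descent nevertheless self-stabilizes on realistic losses. A positive answer, they suggested, might come from showing that $\beta^\Phi<0$ is avoided or does not occur in networks. A negative answer might come from a successful training run with $\beta^\Phi<0$ and an arbitrarily large overshoot.

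We show that such runs exist, and that self-stabilization holds anyway. The reason is a budget. Each step above the threshold seeds an instability, and the instability generates a large loss before any nonlinear effect can end it. Meanwhile, the last layer is running online linear regression on bounded features. Its regret bound limits the total loss, no matter what the hidden layers do. Hence few steps can be spent above the threshold. The argument never has to determine \emph{how} the sharpness comes back down.

Our contributions are the following.
\begin{itemize}
\item In Section~\ref{sec:cost}, we bound the time spent above the threshold by the accumulated loss, for every smooth least-squares model and every smooth nondegenerate mirror potential (Theorem~\ref{thm:cost}).
\item In Section~\ref{sec:cap}, we deduce self-stabilization for networks with bounded features. For two-layer tanh networks the bound holds for all time, with an absolute constant (Theorem~\ref{thm:shallow}). At any depth, it holds on the steps where the first two derivatives of the network are well below $1/\eta$ (Theorem~\ref{thm:deep}). For features with bounded derivatives, it holds over all steps up to time nearly $\eta^{-3}$, and forever under very weak weight decay (Corollary~\ref{cor:all}).
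\item In Section~\ref{sec:spike}, we give a tanh network with $\beta^\Phi<0$ on which training succeeds after an arbitrarily large overshoot (Theorem~\ref{thm:spike}).
\end{itemize}

\subsection{Related Works}

\paragraph{Local theories of the edge of stability}
Damian, Nichani and Lee \cite{DNL23} prove that gradient descent tracks a constrained trajectory, under assumptions along that trajectory which include an eigengap. The analyses in \cite{ALP22,MMP25} take place near a manifold of minimizers. The central flows of \cite{CDTKL25} are derived heuristically. Berthier \cite{Ber26} obtains them by a formal multiple-scale expansion, and Triggiano \cite{Tri26} proves averaging principles for a stochastic model and for a structured class of losses. These works describe the dynamics in much more detail than we do. In exchange, our bounds hold from every initialization and allow any number of unstable eigenvalues.

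\paragraph{Global statements}
Under nondegeneracy conditions, gradient descent almost never converges to a minimizer of sharpness above $2/\eta$ \cite{AZS22}. This says nothing about the time spent above the threshold. Litman \cite{Lit26} shows that a weighted average of the curvature along the steps tends to $2/\eta$, provided that the loss stays bounded and the squared step lengths are not summable. That result bounds the top eigenvalue from below. Ours bounds it from above.

\paragraph{The role of the last layer}
Our closest antecedent is the four-phase picture of Li, Wang and Li \cite{LWL22}. They observe that instability inflates the residual and that a large residual shrinks the output layer. For nonlinear networks, they then \emph{assume} that the sharpness moves in the same direction as the output norm, together with a first-order approximation and slowly moving eigenvectors. We use the same two observations and need none of these assumptions. Decreasing weight norms also underlie the analysis of the catapult effect \cite{LBD20} in \cite{ML23}.

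\paragraph{Techniques}
Lemma~\ref{lem:readout} is the classical worst-case loss bound for online linear regression \cite{CLW96}, in its mirror descent form \cite{AH19}. Lemma~\ref{lem:escape} adapts the coupling argument for escaping saddle points from \cite{JNG21}. There, trajectories are localized by the descent lemma. The descent lemma fails above the threshold, so we localize by the accumulated loss instead.

\section{Background}\label{sec:bg}

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm of a linear or multilinear map. The letter $C$ denotes an absolute constant that may change from line to line.

\paragraph{Losses and networks}
A \emph{model} is a $C^2$ map $f:\R^N\to\R^n$ that lists the predictions on the training set. Its residual is $r(x)=f(x)-y$ and its loss is $L=\frac12|r|^2$. For the mean squared error, a factor $n^{-1/2}$ is absorbed into $f$ and $y$. A \emph{network} is a model of the form
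\[
f(x)=\Psi(w)a,\qquad x=(a,w).
\]
We call $a$ the \emph{readout} and $\Psi(w)$ the \emph{feature matrix}. Vector outputs are allowed.

\paragraph{Mirror descent}
A \emph{potential} is a $C^3$ function $\Phi:\R^N\to\R$ such that $G=\nabla^2\Phi\succ0$ and $\nabla\Phi$ is a bijection. Its conjugate is $\Phi^*$ and its Bregman divergence is $D_\Phi$. We study
\begin{equation}\label{eq:MD}
\nabla\Phi(x_{t+1})=\nabla\Phi(x_t)-\eta\,Df(x_t)^\top(r_t-\xi_t),\qquad r_t=r(x_t),\tag{MD}
\end{equation}
with $\eta\in(0,1]$ and a fixed, arbitrary $x_0$. The label perturbations $\xi_t$ are independent and uniform on the sphere of radius $\nu\in(0,1]$ in $\R^n$. Some perturbation is needed, since a sharp minimizer is otherwise a fixed point. It can be tiny, because a small $\nu$ costs only through
\[
\ell:=1+\log\frac{n}{\eta\nu^2}.
\]

\paragraph{Sharpness and the stabilization coefficient}
Following \cite{WG26}, the mirror sharpness is $S^\Phi=\lambda_{\max}(G^{-1/2}HG^{-1/2})$, where $H=\nabla^2L$. We write
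\[
s_t:=\eta S^\Phi(x_t),
\]
so that the threshold is $s_t=2$. Suppose that the top eigenvalue is simple, with $Hu=S^\Phi Gu$ and $\ip u{Gu}=1$. For smooth $L$ and $\Phi$, the stabilization coefficient of \cite{WG26} is
\[
\beta^\Phi=\big\langle\nabla(S^\Phi\circ\nabla\Phi^*),\,D^2(\nabla L\circ\nabla\Phi^*)[Gu,Gu]\big\rangle .
\]

\section{Excess sharpness costs loss}\label{sec:cost}

In this section, $f$ is any model and $\Phi$ is any potential. Fix a base point $x$, and normalize the dual coordinates around it by
\[
x(v)=\nabla\Phi^*\big(\nabla\Phi(x)+G(x)^{1/2}v\big).
\]
Define
\[
J(v)=Df(x(v))\,G(x)^{-1/2},\qquad P(v)=G(x)^{1/2}G(x(v))^{-1}G(x)^{1/2},
\]
and abbreviate $r(v)=r(x(v))$. Then $Dx(v)=G(x)^{-1/2}P(v)$ and $Dr(v)=J(v)P(v)$. The update becomes
\begin{equation}\label{eq:chart}
v_{t+1}=v_t-\eta J(v_t)^\top(r(v_t)-\xi_t).
\end{equation}

\begin{definition}[Nonlinearity]\label{def:M}
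The \emph{nonlinearity} $M(x)$ is the least $M\ge1$ such that, for all $|v|\le1/M$,
\[
\|P(v)-I\|\le M|v|\qquad\text{and}\qquad\|DJ(v)\|\le M\max\{\|J(0)\|,\eta^{-1/2}\}.
\]
\end{definition}

This quantity is finite everywhere, and it is measurable because its sublevel sets are closed. It measures \emph{relative} changes of the Jacobian and the metric, so it can stay bounded while the sharpness tends to infinity.

The next lemma prices a single visit above the threshold.

\begin{lemma}[Cost of an unstable step]\label{lem:escape}
Let $\delta\in(0,1]$ and $k=\lceil2\ell/\delta\rceil$. If $s_0\ge2+\delta$, then with probability at least $3/32$,
\[
\eta\sum_{t=0}^{k-1}\big(|r_0|^2+|r_t|^2+\nu^2\big)>\frac{1}{(200k)^2\,M(x_0)^2\,s_0}.
\]
\end{lemma}

For bounded $M(x_0)$ and $s_0$ and fixed $\delta$, the price is a loss of order $1/\eta$, up to logarithms. The proof compares two runs whose first perturbations are reflections of each other. If both had a small loss, both would stay where the dynamics are nearly linear. But there they separate exponentially.

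Summing over time gives our basic inequality.

\begin{theorem}[Loss controls excess sharpness]\label{thm:cost}
Let $\delta,p\in(0,1]$ and $k=\lceil2\ell/\delta\rceil$. With probability at least $1-p$, simultaneously for all $T$,
\[
\sum_{\substack{t<T\\ s_t\ge2+\delta}}\frac1{M(x_t)^2s_t}\le C\eta k^3\sum_{t<T+k}\big(L(x_t)+\nu^2\big)+Ck\log\frac kp .
\]
\end{theorem}

Thus self-stabilization reduces to showing that the loss does not blow up on average. No third derivative of $L$ appears, and none need exist.

\section{Mirror sharpness rarely exceeds $2/\eta$}\label{sec:cap}

We now specialize to networks. Our hypotheses concern only the architecture, the potential and the step size.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(a)] The labels satisfy $|y|\le1$, and $\eta\|\Psi(w)\|^2\le1$ for all $w$.
\item[(b)] The potential has the form $\Phi_1(a)+\Phi_2(w)$. It is strongly convex and self-concordant: $G\succeq I$ and $|D^3\Phi[u,u,u]|\le2\ip u{Gu}^{3/2}$.
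\end{enumerate}
\end{assumption}

Part (a) holds for all small $\eta$ if the last hidden layer is bounded. Examples are a tanh layer, a sigmoid layer, or a smooth normalization layer without trainable gain. It says that the readout alone would be stable. It does not restrict the sharpness due to the hidden layers.

The constants in (b) are a normalization, because replacing $(\Phi,\eta)$ by $(c\Phi,c\eta)$ changes neither the iterates nor $s_t$. After rescaling, (b) covers gradient descent. It also covers the smoothed $\ell_q$ potentials $\sum_i\phi(x_i)$ with $\phi''(x)=(x^2+\gamma^2)^{(q-2)/2}$, for $q\ge2$.

For $1\le q<2$ these potentials are not strongly convex at infinity. This range includes hypentropy \cite{GHS20}, which is the case $q=1$. For a scalar potential, (b) says that $(\phi'')^{-1/2}$ is at most $1$ and is $1$-Lipschitz. Truncating this function shows that, on any box $[-K,K]^N$, a multiple $c\Phi$ agrees with a potential satisfying (b). For hypentropy one can take $c=2(K+\gamma)+1/\gamma$. Our results then apply, with step size $c\eta$, until the iterates leave the box.

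\subsection{The readout bounds the loss}

Put $D_0=D_{\Phi_1}(0,a_0)$. For a failure probability $p\in(0,1]$, define the burn-in time
\[
T_0=\frac{D_0+\log(2/p)}{\eta}.
\]

\begin{lemma}[Regret bound, after \cite{CLW96,AH19}]\label{lem:readout}
Under Assumption~\ref{ass}, for every $T$ and every realization of the noise,
\[
\sum_{t<T}L(x_t)\le\frac{4D_0}\eta+17T\qquad\text{and}\qquad|a_T|^2\le2D_0+8\eta T .
\]
\end{lemma}

The budget is therefore $O(1)$ per step, whereas an unstable step costs about $1/\eta$. It remains to bound $M$.

\subsection{Two-layer networks}

Consider inputs $X_1,\dots,X_n$ in the unit ball of $\R^d$, and the network
\begin{equation}\label{eq:shallow}
f_i=\frac1{\sqrt n}\Big(b+\sum_{j=1}^ma_j\tanh\ip{w_j}{X_i}\Big).
\end{equation}
The output bias $b$ is part of the readout and may be omitted. Hidden biases correspond to a constant input coordinate. Since $\|\Psi\|^2\le m+1$, the step size condition holds when $\eta\le1/(m+1)$.

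\begin{theorem}[Self-stabilization of two-layer networks]\label{thm:shallow}
Consider \eqref{eq:shallow} with any $n,d,m$, any data and any initialization. Suppose that Assumption~\ref{ass} holds and that $\Phi$ is a sum of functions of single coordinates. Let $\delta\in(0,1]$. With probability at least $1-2p$, for all $T$ and all $\Lambda\ge3$,
\[
\#\Big\{t<T:\ \frac{2+\delta}\eta\le S^\Phi(x_t)\le\frac\Lambda\eta\Big\}\le C\eta\,\ell^3\big(\delta^{-3}+\Lambda\big)(T+T_0).
\]
\end{theorem}

For example, the long-run fraction of steps with $2+\eta^{1/4}\le s_t\le\eta^{-3/4}$ is almost surely $O(\eta^{1/4}\ell^3)$. The theorem does not control steps at which the sharpness is about $\eta^{-2}$ or more. Corollary~\ref{cor:all} gives two settings in which those steps are controlled as well.

The setting includes problems on which sharpening never ends. Take one neuron without biases, the inputs $\frac12$ and $1$, and labels equal to the inputs. We have $\tanh(w/2)/\tanh w=\frac12(1+\tanh^2(w/2))$. So $L\to0$ forces $w\to0$ and $|a|\to\infty$, and hence $S^\Phi\to\infty$. Here the cap at $2/\eta$ is created by the discrete dynamics.

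\subsection{Arbitrary depth}

Let $R(x)$ be the supremum of $\max\{\|Df\|,\|D^2f\|\}$ over the unit ball around $x$.

\begin{theorem}[Self-stabilization of deep networks]\label{thm:deep}
Suppose that Assumption~\ref{ass} holds, and let $\delta\in(0,1]$. With probability at least $1-p$, for all $T$ and all $R\ge\eta^{-1/2}$,
\[
\#\big\{t<T:\ s_t\ge2+\delta,\ R(x_t)\le R\big\}\le C\,(\ell/\delta)^3\,(\eta R)^2\,(T+T_0).
\]
\end{theorem}

Sharpness is quadratic in $Df$, so a network can reach the edge when its derivatives are of order $\eta^{-1/2}$. The theorem remains informative until they are almost of order $\eta^{-1}$. For bounded residuals, that is the scale at which the non-Gauss--Newton part of the Hessian can itself reach the threshold.

When the features have bounded derivatives, the restriction on $R(x_t)$ can be removed.

\begin{corollary}\label{cor:all}
Suppose that Assumption~\ref{ass} holds, and that $\|D\Psi\|,\|D^2\Psi\|\le B$ everywhere for some $B\ge1$. Let $\delta\in(0,1]$ and $N_T=\#\{t<T:s_t\ge2+\delta\}$.
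\begin{enumerate}
\item[(i)] With probability at least $1-2e^{-1/\eta}$, for all $T\ge\eta^{-2}+D_0/\eta$,
\[
N_T/T\le CB^2(\ell/\delta)^3\,\eta^3T .
\]
\item[(ii)] If $\Psi^\top\Psi\succeq\omega I$ everywhere for some $\omega\in(0,1]$, then almost surely
\[
\limsup_{T\to\infty}N_T/T\le CB^2(\ell/\delta)^3\,\eta/\sqrt\omega .
\]
\end{enumerate}
\end{corollary}

The network \eqref{eq:shallow} satisfies the derivative bounds with $B=1$. A smooth network of any depth satisfies them for some $B$ if its hidden weights are kept bounded by a reparameterization such as $w\mapsto K\tanh w$.

Part (ii) covers weight decay on the readout. Adding $\frac\omega2|a|^2$ to the loss amounts to appending the rows $\sqrt\omega I$ to $\Psi$, with zero labels that are perturbed like the others. The bound is small as soon as $\omega\gg\eta^2$, up to logarithms. Such weak decay does not explain the cap by itself, since it permits sharpness of order $1/\omega$.

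\section{The restoring force can point the wrong way}\label{sec:spike}

One might suspect that the results above hold because $\beta^\Phi\ge0$ on networks. This is false, already for two neurons and one training example. Let
\[
L=\tfrac12\big(b+a_1\tanh w_1+a_2\tanh w_2-1\big)^2,
\]
and use the hypentropy potential with parameter $\gamma$ on all five weights. Its mirror map is $x\mapsto\operatorname{arcsinh}(x/\gamma)$ in each coordinate.

\begin{theorem}[Successful training with an arbitrarily large overshoot]\label{thm:spike}
Fix $\Lambda>2$. For every sufficiently small $\gamma>0$, there are a step size $\eta=\Theta(\gamma^7)$ and a global minimizer $x^\star$ with
\[
S^\Phi(x^\star)=2/\eta\qquad\text{and}\qquad\beta^\Phi(x^\star)<0 .
\]
Moreover, every neighborhood of $x^\star$ contains a nonempty open set of initializations from which noiseless mirror descent satisfies
\[
\sup_tS^\Phi(x_t)>\Lambda/\eta\qquad\text{and}\qquad\sum_tL(x_t)<\infty .
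\]
\end{theorem}

The sign has a simple cause. Oscillation pushes a tanh unit toward saturation, which lowers the Euclidean curvature. It also increases $|w|$, and with it the hypentropy preconditioner $\sqrt{w^2+\gamma^2}$. For small weights and small $\gamma$, the second effect is the larger one. The oscillation therefore grows until it is no longer small. From then on, the exponential growth of the inverse mirror map amplifies it further. Training is rescued by the regret bound for the readout.

The example is small, but it has the features requested in \cite{WG26}: a network loss, a negative stabilization coefficient, an arbitrarily large overshoot, and successful optimization. It also explains why the bounds of Section~\ref{sec:cap} count steps. Even from the edge, and with almost zero initial loss, the overshoot need not be small at every step.

\section{Conclusion and future work}

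On networks with bounded features, the cap on mirror sharpness follows from two facts. Instability is expensive, and the readout limits what can be spent. A local restoring force may determine how the sharpness returns to the threshold, but the cap does not depend on it.

We have not explained progressive sharpening, so our bounds are one-sided. We have also assumed a squared loss and smoothness, which excludes cross-entropy, ReLU and the unsmoothed $\ell_q$ potentials. For unbounded features, Theorem~\ref{thm:cost} still applies, and what is missing is a substitute for Lemma~\ref{lem:readout}. Finally, Theorem~\ref{thm:shallow} controls overshoots down to about $\delta=\eta^{1/3}$. We do not know whether this exponent is optimal, or whether the upper cutoff $\Lambda$ is needed.

\appendix
\section{Deferred proofs}

\subsection{Proof of Lemma~\ref{lem:escape}}

We use the coordinates \eqref{eq:chart} based at $x_0$, so that $v_0=0$. Write
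\[
M=M(x_0),\quad J_0=J(0),\quad j=\|J_0\|,\quad\theta=\eta j^2,\quad\varepsilon=\frac1{200k}.
\]
Let $Q$ be the left-hand side in the lemma. Call a noise sequence $(\xi_0,\dots,\xi_{k-1})$ \emph{cheap} if $M^2s_0Q\le\varepsilon^2$. We must show that a sequence fails to be cheap with probability at least $3/32$. We may assume that some sequence is cheap. Then $M\sqrt{\eta s_0}\,|r_0|\le\varepsilon$.

\paragraph{Step 1: the Gauss--Newton matrix is unstable.}
At $x_0$ we have
\[
G^{-1/2}HG^{-1/2}u=J_0^\top J_0u+(DJ(0)[u])^\top r_0 .
\]
Hence
\[
|s_0-\theta|\le\eta\|DJ(0)\|\,|r_0|\le\varepsilon\sqrt{\max\{\theta,1\}/s_0}.
\]
If $\theta\le s_0$, this is at most $\varepsilon\le\delta/2$. If $\theta>s_0$, it is at most $\varepsilon\theta$. In both cases,
\[
2+\delta/2\le\theta\le2s_0 .
\]
In particular, $j\ge\eta^{-1/2}$. For $|v|\le1/M$, Definition~\ref{def:M} and $Dr=JP$ now give
\begin{equation}\label{eq:lip}
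\|DJ(v)\|\le Mj,\quad\|J(v)-J_0\|\le Mj|v|,\quad\|J(v)\|\le2j,\quad\|Dr(v)-J_0\|\le3Mj|v|.
\end{equation}
Integrating the last bound and using the second, we obtain
\begin{equation}\label{eq:taylor}
|J(v)v-(r(v)-r_0)|\le\tfrac52Mj|v|^2 .
\end{equation}

\paragraph{Step 2: cheap runs stay close to $x_0$.}
Fix a cheap sequence. Let $g_t=r_t-\xi_t$ and $h_t=M\eta j|g_t|$. Then
\[
\sum_{t<k}h_t^2=M^2\theta\,\eta\sum_{t<k}|g_t|^2\le2M^2\theta Q\le4\varepsilon^2 .
\]
So $h_t\le2\varepsilon$ and $\sum_{t<k}h_t\le1/100$. If $|v_t|\le1/M$, then \eqref{eq:chart}, \eqref{eq:lip} and \eqref{eq:taylor} give
\[
|v_{t+1}|^2\le(1+5h_t)|v_t|^2-2\eta\ip{r_t-r_0}{g_t}+4h_t^2/M^2 .
\]
Moreover,
\[
-2\ip{r_t-r_0}{g_t}=-2|g_t|^2+2\ip{r_0-\xi_t}{g_t}\le\tfrac12|r_0-\xi_t|^2\le|r_0|^2+\nu^2 .
\]
By induction on $t$,
\begin{equation}\label{eq:local}
M^2|v_t|^2\le e^{1/20}\big(M^2Q+16\varepsilon^2\big)\le25\varepsilon^2\qquad(0\le t\le k).
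\end{equation}
This bound also supplies the hypothesis $|v_t|\le1/M$ at each stage of the induction.

\paragraph{Step 3: reflected runs separate.}
Let $\zeta\in\R^n$ be a top unit left singular vector of $J_0$. Let $\mathcal E$ be the event $|\ip{\xi_0}\zeta|\ge\nu/(2\sqrt n)$. Given a noise sequence, define its reflection by
\[
\xi_0'=\xi_0-2\ip{\xi_0}\zeta\zeta,\qquad\xi'_t=\xi_t\quad(t\ge1).
\]
We claim that on $\mathcal E$ a sequence and its reflection cannot both be cheap.

Suppose that they are, and let $d_t=v_t-v_t'$. Put $A=I-\eta J_0^\top J_0$ and $\mu=\theta-1$. Then $\|A\|=\mu\ge\theta/2$. Also,
\[
d_1=2\eta\ip{\xi_0}\zeta J_0^\top\zeta,\qquad Ad_1=-\mu d_1,\qquad|d_1|\ge\nu\sqrt{\eta/n}.
\]
For $1\le t<k$ we have $d_{t+1}=Ad_t-E_t$, where
\[
E_t=\eta\big(J(v_t)-J(v'_t)\big)^\top g_t+\eta J(v_t')^\top(r_t-r_t'-J_0d_t)+\eta\big(J(v_t')-J_0\big)^\top J_0d_t .
\]
By \eqref{eq:lip} and \eqref{eq:local}, the three terms have norms at most $2\varepsilon|d_t|$, $30\theta\varepsilon|d_t|$ and $5\theta\varepsilon|d_t|$. Thus $|E_t|\le72\varepsilon\mu|d_t|$. It follows that $|d_t|\le\mu^{t-1}(1+72\varepsilon)^{t-1}|d_1|$, and therefore
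\[
|d_k-A^{k-1}d_1|\le\sum_{t=1}^{k-1}\mu^{k-1-t}|E_t|\le\big(e^{72\varepsilon k}-1\big)\mu^{k-1}|d_1|\le\tfrac12\mu^{k-1}|d_1| .
\]
We have $\mu\ge1+\delta/2\ge e^{\delta/3}$ and $(k-1)\delta\ge2\log(n/(\eta\nu^2))$. Hence $\mu^{k-1}\ge\sqrt{n/(\eta\nu^2)}$, which gives $|d_k|\ge1/2$. But \eqref{eq:local} gives $|d_k|\le10\varepsilon$. This contradiction proves the claim.

Reflection preserves $\mathcal E$ and the law of the noise. So a sequence fails to be cheap with probability at least $\mathbb P(\mathcal E)/2$. The variable $Z=\ip{\xi_0}\zeta/\nu$ satisfies $\mathbb EZ^2=1/n$ and $\mathbb EZ^4\le3/n^2$. The Paley--Zygmund inequality gives $\mathbb P(\mathcal E)\ge(3/4)^2/3=3/16$. \qed

\subsection{Proof of Theorem~\ref{thm:cost}}

Let $\mathcal F_t=\sigma(\xi_0,\dots,\xi_{t-1})$. Put $W_t=1/(M(x_t)^2s_t)$ if $s_t\ge2+\delta$, and $W_t=0$ otherwise. Put
\[
Y_t=(200k)^2\,\eta\sum_{i<k}\big(|r_t|^2+|r_{t+i}|^2+\nu^2\big).
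\]
Then $W_t\in[0,1]$ is $\mathcal F_t$-measurable, and $Y_t\ge0$ is $\mathcal F_{t+k}$-measurable. By Lemma~\ref{lem:escape} and the Markov property, $\mathbb P(Y_t\ge W_t\mid\mathcal F_t)\ge3/32$. Since $1-e^{-W_t}\ge W_t/2$,
\[
\mathbb E[e^{-Y_t}\mid\mathcal F_t]\le1-\tfrac3{32}(1-e^{-W_t})\le e^{-3W_t/64}.
\]
Along each residue class of $t$ modulo $k$, the partial products of $\exp(3W_t/64-Y_t)$ therefore form a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, they all stay below $k/p$ with probability at least $1-p/k$.

Take a union bound over the $k$ classes, and add the logarithms. With probability at least $1-p$, for all $T$,
\[
\tfrac3{64}\sum_{t<T}W_t\le\sum_{t<T}Y_t+k\log(k/p).
\]
Each $|r_t|^2=2L(x_t)$ occurs at most $2k$ times in the sums that define the $Y_t$. This proves the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:readout}}

Let $g_t=r_t-\xi_t$ and $z_t=\nabla\Phi_1(a_t)$. Then $z_{t+1}=z_t-\eta\Psi(w_t)^\top g_t$. For any fixed $a^\circ$, the three-point identity reads
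\begin{equation}\label{eq:three}
D_{\Phi_1}(a^\circ,a_{t+1})-D_{\Phi_1}(a^\circ,a_t)=-\eta\ip{g_t}{\Psi(w_t)(a_t-a^\circ)}+D_{\Phi_1^*}(z_{t+1},z_t).
\end{equation}
Since $\nabla^2\Phi_1^*\preceq I$ and $\eta\|\Psi\|^2\le1$, the last term is at most $\frac\eta2|g_t|^2$.

Take $a^\circ=0$. We have $\Psi(w_t)a_t=g_t+y+\xi_t$ and $|y+\xi_t|\le2$. So the right-hand side of \eqref{eq:three} is at most
\[
-\tfrac\eta2|g_t|^2+2\eta|g_t|\le-\tfrac\eta4|g_t|^2+4\eta .
\]
Summing gives
\[
D_{\Phi_1}(0,a_T)+\tfrac\eta4\sum_{t<T}|g_t|^2\le D_0+4\eta T .
\]
Both claims follow, because $D_{\Phi_1}(0,a)\ge\frac12|a|^2$ and $L(x_t)\le|g_t|^2+1$. \qed

\subsection{Two consequences of Assumption~\ref{ass}}

\paragraph{The weighted count.}
With probability at least $1-p$, for all $T$,
\begin{equation}\label{eq:count}
\sum_{\substack{t<T\\s_t\ge2+\delta}}\frac1{M(x_t)^2s_t}\le C\eta(\ell/\delta)^3(T+T_0).
\end{equation}
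Indeed, $k\le3\ell/\delta$. If $\eta k^3>1$, the bound is trivial because each term is at most $1$. Otherwise $k\le1/\eta\le2T_0$. We then insert Lemma~\ref{lem:readout} into Theorem~\ref{thm:cost}, and use $k\log(k/p)\le Ck^3\log(2/p)\le C\eta k^3T_0$.

\paragraph{The metric.}
Differentiating $\nabla\Phi^*\circ\nabla\Phi=\mathrm{id}$ twice gives $D^3\Phi^*[Gu,Gu,Gu]=-D^3\Phi[u,u,u]$. So $\Phi^*$ is also self-concordant. We use the following standard fact \cite[Theorem 4.1.6]{Nes04}. If $F$ is self-concordant and $\varrho^2=\ip{z'-z}{\nabla^2F(z)(z'-z)}<1$, then
\[
(1-\varrho)^2\nabla^2F(z)\preceq\nabla^2F(z')\preceq(1-\varrho)^{-2}\nabla^2F(z).
\]
For $F=\Phi^*$, this says that $(1-|v|)^2I\preceq P(v)\preceq(1-|v|)^{-2}I$. Together with $G\succeq I$, it yields
\begin{equation}\label{eq:metric}
\|P(v)-I\|\le4|v|\quad\text{and}\quad\|Dx(v)\|\le2\qquad\text{for }|v|\le1/4 .
\end{equation}

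\subsection{Proof of Theorem~\ref{thm:shallow}}

We first show that $M(x)\le17$ for every $x$. Write $\sigma=\tanh$, and let $X$ be the matrix with rows $X_i$. The matrix $G(x)$ is diagonal. Let $G_0$ be its readout block, and let $G_j$ be its block for $w_j$. With the weights evaluated at $x(v)$, the matrix $J(v)$ consists of the column blocks
\[
\Psi(w)G_0^{-1/2}\qquad\text{and}\qquad J^{(j)}=n^{-1/2}a_j\operatorname{diag}(\sigma'(Xw_j))\,XG_j^{-1/2}\quad(1\le j\le m).
\]
Let $|v|\le1/4$ and $|u|=1$. Put $(\dot a,\dot w)=Dx(v)u$, which has norm at most $2$. The derivative $DJ(v)[u]$ has three parts.
\begin{itemize}
\item Differentiating $\Psi$ gives a matrix of Frobenius norm at most $|\dot w|$.
\item Differentiating the factors $a_j$ gives a matrix of Frobenius norm at most $|\dot a|$. It occupies different columns from the first part, so these two parts together have norm at most $2$.
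\item Since $\sigma''=-2\sigma\sigma'$, differentiating $\sigma'$ gives the blocks $\Delta_jJ^{(j)}$, where $\Delta_j$ is diagonal and $\|\Delta_j\|\le2|\dot w_j|$. This part has norm at most
\[
\Big(\sum_j4|\dot w_j|^2\|J^{(j)}\|^2\Big)^{1/2}\le4\|J(v)\|.
\]
\end{itemize}
Thus $\|DJ(v)\|\le4(\|J(v)\|+\frac12)$. By Gr\"onwall's inequality along the segment from $0$ to $v$,
\[
\|DJ(v)\|\le4e\big(\|J(0)\|+\tfrac12\big)\le17\max\{\|J(0)\|,1\}.
\]
With \eqref{eq:metric} and $\eta\le1$, this gives $M(x)\le17$.

By \eqref{eq:count}, at most $C\eta(\ell/\delta)^3(T+T_0)$ steps $t<T$ have $2+\delta\le s_t\le3$. By \eqref{eq:count} with $\delta=1$, at most $C\Lambda\eta\ell^3(T+T_0)$ have $3\le s_t\le\Lambda$. Adding the two bounds proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:deep}}

By Lemma~\ref{lem:readout}, at most $C(\eta R)^2(T+T_0)$ steps $t<T$ have $|r_t|>1/(\eta R)$.

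Consider any other step with $R(x_t)\le R$ and $s_t\ge2+\delta$. Use the coordinates based at $x_t$, and put $\bar\theta=\max\{\eta\|J(0)\|^2,1\}$. Since $G\succeq I$ and $\eta R^2\ge1$,
\[
\bar\theta\le\eta R^2\qquad\text{and}\qquad s_t\le\bar\theta+\eta R|r_t|\le2\bar\theta .
\]
For $|v|\le1/4$, \eqref{eq:metric} gives $|x(v)-x_t|\le1$ and $\|DJ(v)\|\le2R$. Hence
\[
M(x_t)^2\le\max\{16,\,4\eta R^2/\bar\theta\},\qquad\text{so}\qquad M(x_t)^2s_t\le32\eta R^2 .
\]
By \eqref{eq:count}, there are at most $C(\ell/\delta)^3(\eta R)^2(T+T_0)$ such steps. The event on which \eqref{eq:count} holds does not depend on $R$. \qed

\subsection{Proof of Corollary~\ref{cor:all}}

We have $\|Df\|\le\|\Psi\|+B|a|$ and $\|D^2f\|\le2B+B|a|$. Therefore
\[
R(x)\le\eta^{-1/2}+B(|a|+3).
\]

For (i), take $p=2e^{-1/\eta}$, so that $T_0\le T$. Lemma~\ref{lem:readout} gives $|a_t|^2\le10\eta T$ for $t<T$. Since $\eta T\ge1/\eta$, every step $t<T$ has $R(x_t)\le8B\sqrt{\eta T}$. Apply Theorem~\ref{thm:deep} with this value of $R$.

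For (ii), note that $\omega|a_t|^2\le|f(x_t)|^2\le4L(x_t)+2$. Put $K^2=1/(\eta\sqrt\omega)\ge1/\eta$. By Lemma~\ref{lem:readout}, the steps with $|a_t|>K$ have upper density at most $C/(\omega K^2)=C\eta/\sqrt\omega$. All other steps have $R(x_t)\le5BK$. Apply Theorem~\ref{thm:deep} with $R=5BK$, let $T\to\infty$, and then let $p\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:spike}}

The potential is even, so we may change the sign of $a_2$ and write $f=b+a_1\tanh w_1-a_2\tanh w_2$.

\paragraph{Step 1: a smooth family of maps.}
Put $A=\gamma^{-4}$ and $\eta=\kappa\gamma^7$, with $\kappa$ chosen below. Let $x^\star$ be the global minimizer
\[
w_1=w_2=\gamma\sinh1,\qquad a_1=a_2=A,\qquad b=1 .
\]
We use dual coordinates $u=(z_1,z_2,u_1,u_2,u_3)$ for $(w_1,w_2,a_1,a_2,b)$. The last three are measured from their values at $x^\star$, so $x^\star$ corresponds to $u^\star=(1,1,0,0,0)$. Explicitly, $w_i=\gamma\sinh z_i$ and
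\[
c_i:=a_i/A=\cosh u_i+\sqrt{1+\gamma^{10}}\,\sinh u_i,\qquad b=\cosh u_3+\sqrt{1+\gamma^2}\,\sinh u_3 .
\]
Let $\tau(z)=\gamma^{-1}\tanh(\gamma\sinh z)$ and $g=1-\gamma^2\tau^2$. Mirror descent is the map $\mathcal T(u)=u-\rho(u)V(u)$, where
\begin{align*}
\rho&:=\eta A(f-1)=\kappa\big(c_1\tau(z_1)-c_2\tau(z_2)+\gamma^3(b-1)\big),\\
V&:=\nabla f/A=\big(c_1g(z_1),\,-c_2g(z_2),\,\gamma^5\tau(z_1),\,-\gamma^5\tau(z_2),\,\gamma^4\big).
\end{align*}
Put $\theta=D\rho[V]$, and choose $\kappa=\kappa(\gamma)$ so that $\theta(u^\star)=2$. All these objects extend smoothly to $\gamma=0$, and none has a term linear in $\gamma$. At $\gamma=0$ we have $\kappa=1/\cosh1$ and
\begin{gather*}
\rho=\kappa\big(e^{u_1}\sinh z_1-e^{u_2}\sinh z_2\big),\qquad V=(e^{u_1},-e^{u_2},0,0,0),\\
\theta=\kappa\big(e^{2u_1}\cosh z_1+e^{2u_2}\cosh z_2\big).
\end{gather*}

For $\gamma>0$ we have $D(\rho V)=\eta HG^{-1}$, whose largest eigenvalue is $s:=\eta S^\Phi$. At $\gamma=0$, the matrix $D(\rho V)$ is block triangular and its only nonzero eigenvalue is $\theta$. So $s$ extends continuously to $\gamma=0$, where it equals $\theta$. On $\{\rho=0\}$ the matrix has rank one, and $s=\theta$ for every $\gamma$. In particular, $s(u^\star)=2$. This eigenvalue is simple, so $s$ is smooth in $(u,\gamma)$ near $(u^\star,0)$.

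\paragraph{Step 2: the sign of $\beta^\Phi$.}
Let $\mathbf e=(1,1,0,0,0)$. At $u^\star$, direct differentiation gives
\begin{equation}\label{eq:drift}
DV[V]=g(1)g'(1)\,\mathbf e+O(\gamma^5)=-\gamma^2\sinh(2)\,\mathbf e+O(\gamma^4),\qquad D^2\rho[V,V]=O(\gamma^5).
\end{equation}
At $x^\star$ we have $H=\nabla f\nabla f^\top$, so $G$ maps the top generalized eigenvector to a multiple of $V$. Hence $\beta^\Phi(x^\star)$ is a positive multiple of the derivative of $s$ along
\[
D^2(\rho V)[V,V]=D^2\rho[V,V]\,V+2\theta\,DV[V]=-4\gamma^2\sinh(2)\,\mathbf e+O(\gamma^4).
\]
At $\gamma=0$ we have $Ds(u^\star)[\mathbf e]=2\tanh1>0$. Therefore $\beta^\Phi(x^\star)<0$ for small $\gamma$.

\paragraph{Step 3: local estimates.}
Since $D\rho[V]=2$ at $u^\star$, each nearby point $u$ flows along $V$ to a nearby point $\pi(u)\in\{\rho=0\}$. The map $\pi$ is smooth in $(u,\gamma)$ and satisfies $D\pi[V]=0$. Put $\Sigma=\theta\circ\pi$.

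For $h=\pi$ or $h=\Sigma$, Taylor's formula gives $h(\mathcal Tu)-h(u)=\rho(u)^2K_h(u)$, where
\[
K_h(u)=\int_0^1(1-t)\,D^2h\big(u-t\rho(u)V(u)\big)[V(u),V(u)]\,dt .
\]
At $\gamma=0$, the integral curves of $V$ are straight lines and $h$ is constant on them. So $K_h=0$ there. The family has no term linear in $\gamma$, so neither does $K_h$. Hence $K_h/\gamma^2$ is smooth in $(u,\gamma)$.

Differentiating $D\Sigma[V]=0$ along $V$ gives $K_\Sigma(u^\star)=-\frac12D\Sigma[DV[V]]$. The vector $\mathbf e$ is tangent to $\{\rho=0\}$, where $\Sigma=\theta$. So by \eqref{eq:drift},
\[
K_\Sigma(u^\star)/\gamma^2\to\sinh(2)\tanh(1)>0\qquad(\gamma\to0).
\]
Also, $\rho(\mathcal Tu)=(1-\theta)\rho+O(\rho^2)$ and $|u-\pi(u)|=O(|\rho|)$. We conclude that there are a closed ball $\mathcal B$ around $u^\star$ and constants $c_*,C_*>0$, all independent of small $\gamma$, such that on $\mathcal B$
\begin{equation}\label{eq:normal}
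\Sigma\circ\mathcal T-\Sigma\ge c_*\gamma^2\rho^2,\qquad|\pi\circ\mathcal T-\pi|\le C_*\gamma^2\rho^2,\qquad|\rho\circ\mathcal T|\ge\big(\Sigma-1-C_*|\rho|\big)|\rho| .
\end{equation}

\paragraph{Step 4: the limiting map.}
Let $\gamma=0$. We claim that there is $d>0$ with the following property. If $\rho(\bar u)=0$, $|\bar u-u^\star|\le d$, $\theta(\bar u)\ge2$ and $q\ne0$, then some iterate of $\bar u+qV(\bar u)$ has $s>\Lambda$.

By the formula for $\theta$, there is $q_{\max}$ such that $s>\Lambda$ whenever $|q|>q_{\max}$ and $\bar u\in\mathcal B$. The line $\{\bar u+qV(\bar u)\}$ is invariant. On it, $\mathcal T$ acts by $q\mapsto-(1+\mu)q$, where
\[
\mu=\theta(\bar u)-2+\mu_0,\qquad\mu_0=\rho\big(\bar u+qV(\bar u)\big)/q-\theta(\bar u).
\]
The function $\mu_0$ is smooth and vanishes at $q=0$. Let $\chi=\chi(\bar u)$ be its slope there. At $\bar u=u^\star$ we have $\mu_0=2\sinh(q)/q-2$ and $\chi=0$.

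In one step, the function $W(q)=\log|q|+\chi q/2$ changes by
\[
\log(1+\mu)-\chi q(1+\mu/2).
\]
Let $|q|\le q_{\max}$. For small $d$, we have $\mu\ge\mu_0\ge-1/2$, and this expression is increasing in $\mu$ on the relevant bounded range. So it is at least its value at $\mu_0$. That value is smooth in $(q,\bar u)$ and is $O(q^2)$. Its quotient by $q^2$ is therefore continuous. At $\bar u=u^\star$, the quotient equals
\[
q^{-2}\log\big(2\sinh(q)/q-1\big),
\]
which is positive, with value $1/3$ at $q=0$. By compactness, for small $d$, each step from $|q|\le q_{\max}$ increases $W$ by at least a positive constant times $q^2$.

If an orbit remained in $|q|\le q_{\max}$, then $W$ would be bounded above. This would give $q_t\to0$, and hence $W(q_t)\to-\infty$. But $W$ increases, so the claim holds.

\paragraph{Step 5: leaving the neighborhood of $x^\star$.}
Put $\delta_0=c_*d/(2C_*)$, and choose $\rho_*>0$ with $C_*\rho_*\le\frac12\min\{\delta_0,1\}$. We take $d$ and $\rho_*$ small enough that $\mathcal T$ maps
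\[
U=\{u\in\mathcal B:\ |\pi(u)-u^\star|\le d,\ |\rho(u)|<\rho_*\}
\]
into $\mathcal B$. These choices do not depend on $\gamma$.

Now let $\gamma>0$ be small. Consider initial points in the interior of $\mathcal B$ with
\[
|\pi-u^\star|<d/4,\qquad\Sigma>2,\qquad0<|\rho|<\rho_* .
\]
They form an open set. It meets every neighborhood of $u^\star$, because $\Sigma(u^\star)=2$ and neither $D\Sigma$ nor $D\rho$ vanishes at $u^\star$.

While such an orbit is in $U$, \eqref{eq:normal} shows that $\Sigma$ increases and that $\rho\ne0$. We bound the motion of $\pi$ by splitting the steps into three groups.
\begin{itemize}
\item The steps that end with $\Sigma\le2+\delta_0$ move $\pi$ by at most $C_*\delta_0/c_*=d/2$ in total.
\item At most one step crosses the level $2+\delta_0$. It moves $\pi$ by $O(\gamma^2)$.
\item Each later step multiplies $|\rho|$ by at least $1+\delta_0/2$. So $\sum\rho^2$ over these steps is bounded independently of $\gamma$ and of the initial point. They move $\pi$ by $O(\gamma^2)$.
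\end{itemize}
For small $\gamma$, the orbit therefore keeps $|\pi-u^\star|\le d$ up to and including its exit from $U$.

It does exit. Otherwise $\Sigma$ would be bounded, and the first inequality in \eqref{eq:normal} would give $\rho\to0$. The third would then make $|\rho|$ eventually increasing, which is absurd. So the orbit reaches the compact set
\[
\mathcal K_\gamma=\{u\in\mathcal B:\ |\pi(u)-u^\star|\le d,\ \Sigma(u)\ge2,\ |\rho(u)|\ge\rho_*\}.
\]

By Step 4, each point of $\mathcal K_0$ has an iterate with $s>\Lambda$. Having such an iterate is an open condition on $(u,\gamma)$. As $\gamma\to0$, every limit of points of $\mathcal K_\gamma$ lies in $\mathcal K_0$. By compactness, the condition holds on all of $\mathcal K_\gamma$ for small $\gamma$. This proves $\sup_tS^\Phi(x_t)>\Lambda/\eta$.

\paragraph{Step 6: the loss is summable.}
The readout $a^\circ=(a_1,a_2,b)=(0,0,1)$ fits the label for every $w$. Let $\mathcal D_t$ be the divergence $D_{\Phi_1}(a^\circ,\cdot)$ evaluated at the readout at time $t$. For scalar hypentropy $\phi$ with $\gamma\le1$,
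\[
D_\phi(0,x)=\sqrt{x^2+\gamma^2}-\gamma,\qquad D_\phi(1,x)\ge|x|/2-1-\log(4/\gamma).
\]
Near $x^\star$ we have $\mathcal D_0\le3A$.

Suppose that $\mathcal D_t\le3A$. Then the readout weights and $r_t$ are $O(A)$. The dual readout step is thus $O(\eta A)=O(\gamma^3)$. Along this step, the diagonal entries $\gamma\cosh z$ of $\nabla^2\Phi_1^*$ are $O(A)$. For small $\gamma$, identity \eqref{eq:three} gives
\[
\mathcal D_{t+1}-\mathcal D_t\le-\eta r_t^2+O(\eta^2A)\,r_t^2\le-\eta L(x_t).
\]
By induction this holds for all $t$. Hence $\sum_tL(x_t)\le\mathcal D_0/\eta<\infty$. \qed

\end{document}
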